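# A Simpler Analysis of Fully Parameter-Free Stochastic Optimization: Grid Search through Observed Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The grid search method GRASP of Zhao et al. [2026] competes with tuned stochastic optimization without valid bounds on the problem parameters. Its original analysis bounds these parameters one at a time and imports several results on vector concentration, candidate selection and adaptive gradient methods. We give a short, self-contained analysis of the same method by bounding the *observed score* of the selected candidate. *(i)* In the non-convex case, the main theorem follows from one comparison with the bottom of the grid, the descent inequality, Markov's inequality and the scalar Hoeffding–Azuma bound. *(ii)* In the convex case, one proof gives both the accelerated and the universal guarantee. The analysis of the base algorithm reduces to maximizing a cubic, and one error term of the universal rate disappears. We also identify an initialization constant that has to be accounted for in the convex statements.

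## 1. Introduction

The best step size for stochastic gradient descent (SGD) depends on the smoothness, the initial gap and the noise level [Ghadimi & Lan, 2013]. Attia & Koren [2024] and Khaled & Jin [2024] showed that a search over step sizes loses only logarithmic factors, provided that valid ranges for these quantities are supplied.

Zhao et al. [2026] removed this proviso. Their *self-bounding* observation is that when a parameter is very large, the initial point already meets the target rate. Their main result is a non-convex guarantee (their Theorem 2), and they also prove two convex guarantees (their Theorems 3 and 4). We keep their observation and their search procedures, and replace much of the supporting argument, as summarized in Table 1.

**Table 1.** Ingredients of the two analyses.

| Step | Zhao et al. [2026] and the lemmas they import | This paper |
|---|---|---|
| Non-convex search range | Three parameter bounds, then a range for the tuned step | One comparison with $\eta_{\min}$ |
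| Selection by gradient norm | Vector martingale concentration and two selection lemmas | A scalar tail bound and a second moment |
| Hölder smoothness | An inexact-smoothness lemma with a tuned accuracy | One bound covering smoothness and noise |
| Adaptive step sizes | An imported regret bound, split at a threshold time | A direct calculation ending in a cubic |
| Noise in the base algorithm | A time-uniform empirical Bernstein bound | Hoeffding–Azuma |
| Value noise at $x^0$ | Transferred to $x^\star$, at the cost of an extra term | No separate argument |

Our contributions are as follows.

- We prove the non-convex theorem for the unchanged algorithm, with the same assumptions and confidence level and with an explicit constant (Theorem 1).
- We prove both convex theorems together (Theorem 2). The factor $\log(1/\delta)$ on the gradient noise improves to its square root, and the separate term for value noise at the optimum is removed. Remark 3 explains a necessary correction to the original convex statements.
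- We give a direct high-probability analysis of UniXGrad [Kavis et al., 2019] under Hölder smoothness (Lemma 1).

No convergence or selection result is used as a black box. Beyond elementary facts, we quote only the classical scalar Bernstein inequality, and only in the convex case.

**Organization.** Section 2 fixes the setting and Section 3 explains the idea. Sections 4 and 5 state the results, and Section 6 concludes. The appendices contain complete proofs. The non-convex theorem needs only Appendix A and Lemmas 3 and 4.

## 2. Preliminaries

**Notations.** Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $\log_+x=1+\log\max\{1,x\}$. Our $O(\cdot)$ hides absolute constants only. That of Zhao et al. [2026] also hides double logarithms.

### 2.1 Optimization Problem Setups

Let $\ell:\mathbb R^d\to\mathbb R$ be differentiable with a minimizer $x^\star$. For an initial point $x^0$, write
$$\operatorname{gap}(x)=\ell(x)-\ell(x^\star),\qquad F_\ell=\operatorname{gap}(x^0),\qquad d_0=\|x^0-x^\star\|.$$
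For $L_\nu>0$ and $\nu\in[0,1]$, we call $\ell$ *$(L_\nu,\nu)$-Hölder smooth* if $\|\nabla\ell(x)-\nabla\ell(y)\|\le L_\nu\|x-y\|^\nu$ for all $x,y$. The case $\nu=1$ is *$L_\ell$-smoothness*. Every oracle call uses fresh randomness.

**Assumption 1.** The gradient oracle satisfies $\mathbb E\,g(x)=\nabla\ell(x)$ and, almost surely, $\|g(x)-\nabla\ell(x)\|\le\Delta(x)\le\Delta_\ell$.

**Assumption 2.** The value oracle satisfies $\mathbb E\,\tilde\ell(x)=\ell(x)$ and, almost surely, $|\tilde\ell(x)-\ell(x)|\le\sigma_\ell$.

We put $\Delta_D=\sup_{\|x-x^0\|\le D}\Delta(x)$.

### 2.2 Inputs and Conventions

The algorithms receive a query budget $T$ and *arbitrary* positive numbers $L_\varepsilon,F_\varepsilon,d_\varepsilon$. The rates are expressed through
$$\bar L_\ell=\max\{L_\ell,L_\varepsilon\},\quad \bar L_\nu=\max\{L_\nu,L_\varepsilon\},\quad \bar F_\ell=\max\{F_\ell,F_\varepsilon\},\quad \bar d_0=\max\{d_0,d_\varepsilon\}.$$

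Each algorithm computes its grid size $N$ from an initial sample at $x^0$. If $N=0$, it returns $x^0$. We write $\bar N=\max\{N,1\}$.

The algorithms are defined only when their sample sizes and iteration counts are at least one. Our failure probabilities bound the event that the algorithm is defined and the stated inequality fails. We use $\lfloor s\rfloor\ge s/2$ for $s\ge1$ without comment.

## 3. Our Analysis Framework

**Framework Overview.** Grid search assigns each candidate a noisy *score*, either an estimated gradient norm or an estimated value, and returns the candidate with the lowest score. It therefore suffices to prove two facts:

1. No candidate is much worse than its score suggests.
2. Some score is small.

For gradient norms, the first fact concerns the noise only in the direction of the true gradient, so it is a scalar statement. The second needs just one success among several independent draws, so Markov's inequality suffices. We never have to show that all the estimated gradient *vectors* are accurate.

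**An Intuitive Example.** The bound for $n\le T$ steps of SGD with step size $\eta$ contains a term of order $\bar F_\ell/(\eta n)$. Let $\hat g^0$ be the estimated gradient at $x^0$. Then
$$\eta\le\frac{F_\varepsilon}{T\|\hat g^0\|^2}\quad\Longrightarrow\quad\|\hat g^0\|^2\le\frac{\bar F_\ell}{\eta n}.$$
So the score of $x^0$ already achieves what any step below this threshold would promise. It does not matter whether smoothness or noise made the desired step small, and neither quantity needs an upper bound.

## 4. Parameter-Free Non-Convex Optimization

**Algorithm 1: GRASP-NC** [Zhao et al., 2026]. *Input:* $T,x^0,L_\varepsilon,F_\varepsilon$ and $\delta\in(0,1/3)$.

1. Let $\hat g^0$ be the mean of $\lfloor T/4\rfloor$ gradient queries at $x^0$.
2. With $L'=\max\{L_\varepsilon,\,T\|\hat g^0\|^2/F_\varepsilon\}$ and the convention $1/0=\infty$, set
$$\eta_{\max}=\frac1{2L_\varepsilon},\qquad \eta_{\min}=\min\left\{\frac1{2L'},\ \sqrt{\frac{2F_\varepsilon\log(1/\delta)}{L'T^2\|\hat g^0\|^2}}\right\}.$$
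3. Set $N=\lceil\log_2(\eta_{\max}/\eta_{\min})\rceil$ and $K=\lceil\log_2(1/\delta)\rceil$.
4. For each $i\in[N]$, run $n=\lfloor T/(2N)\rfloor$ steps of $x_{t+1}=x_t-\eta_i g(x_t)$ from $x_1=x^0$, with $\eta_i=2^i\eta_{\min}$. Draw $K$ of the iterates $x_1,\dots,x_n$ independently and uniformly.
5. List all draws as $x^1,\dots,x^{KN}$. Let $\hat g^j$ be the mean of $M=\lfloor T/(4KN)\rfloor$ fresh queries at $x^j$.

*Output:* the point $x^{\rm out}=x^j$ minimizing $\|\hat g^j\|$ over $0\le j\le KN$.

**Theorem 1.** *Let $\ell$ be $L_\ell$-smooth and let Assumption 1 hold. With probability at least $1-3\delta$, Algorithm 1 satisfies $\|\nabla\ell(x^{\rm out})\|^2\le225R$, where*
$$R=\sqrt{\frac{\bar L_\ell\bar F_\ell\Delta_\ell^2\,\bar N}{T}}+\frac{\bar L_\ell\bar F_\ell+\Delta_\ell^2K\log(2K\bar N/\delta)}{T}\,\bar N,\qquad \bar N=O\!\left(\log_+\frac{T\|\hat g^0\|}{\sqrt{L_\varepsilon F_\varepsilon}}\right).$$

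The proof is in Appendix A.

**Remark 1.** Up to a double logarithm, $K\log(2K\bar N/\delta)$ is $O(\log^2(1/\delta))$. Thus Theorem 1 is Theorem 2 of Zhao et al. [2026]. They print the grid size as $\log_+(T\|\hat g^0\|/(L_\varepsilon F_\varepsilon))$, and our logarithm is no larger in the intended regime $L_\varepsilon F_\varepsilon\le1$. For unrestricted inputs the square root is needed. Indeed, multiplying $\ell,g,L_\varepsilon,F_\varepsilon$ by $c$ leaves $N$ unchanged but divides their argument by $c$.

**Remark 2.** The SGD estimate derived within the proof is known [Liu et al., 2023; Attia & Koren, 2024]. Drawing several iterates and then validating them comes from Ghadimi & Lan [2013] and Attia & Koren [2024]. The earlier selection argument applies Markov's inequality to the true gradient norm and then controls every estimation error as a vector. We apply Markov's inequality to the score itself.

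## 5. Parameter-Free Convex Optimization

**Base Algorithm.** We run UniXGrad [Kavis et al., 2019] on the ball $\mathcal X=\{x:\|x-x^0\|\le D\}$, with an offset $\gamma\ge0$. Let $A_t=t(t+1)/2$, $z_1=\bar x_0=x^0$ and $S_0=\gamma$. For $t=1,\dots,n$, compute
$$
\begin{aligned}
\tilde x_t&=\frac{A_{t-1}\bar x_{t-1}+tz_t}{A_t},& h_t&=t\,g(\tilde x_t),& x_t&\in\arg\min_{x\in\mathcal X}\ \langle h_t,x\rangle+\frac{S_{t-1}}{4D}\|x-z_t\|^2,\\
\bar x_t&=\frac{A_{t-1}\bar x_{t-1}+tx_t}{A_t},& g_t&=t\,g(\bar x_t),& z_{t+1}&\in\arg\min_{x\in\mathcal X}\ \langle g_t,x\rangle+\frac{S_{t-1}}{4D}\|x-z_t\|^2,
\end{aligned}
$$
and $S_t=(S_{t-1}^2+\|g_t-h_t\|^2)^{1/2}$. Ties are broken by a fixed rule. The output is $\bar x_n$, after $2n$ queries.

**Lemma 1.** *Let $\ell$ be convex and $(L_\nu,\nu)$-Hölder smooth, let Assumption 1 hold, and let $D\ge d_0$. With probability at least $1-\delta$,*
$$\operatorname{gap}(\bar x_n)\le\frac{56L_\nu D^{1+\nu}}{n^{(1+3\nu)/2}}+\Big(28+6\sqrt{\log(1/\delta)}\Big)\frac{\Delta_DD}{\sqrt n}+\frac{14\gamma D}{n^2}.$$

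**Algorithms and Convergence Rates.** The search now runs over the radius $D$.

**Algorithm 2: GRASP-C** [Zhao et al., 2026]. *Input:* $T,x^0,d_\varepsilon,L_\varepsilon$, and a number $\ell_\varepsilon^\star$ for Option II.

1. Let $\hat g^0$ and $\hat\ell^0$ be the means of $\lfloor T/8\rfloor$ gradient queries and $\lfloor T/8\rfloor$ value queries at $x^0$.
2. Set $N=\lceil\log_2(d_{\max}/d_\varepsilon)\rceil$, where
   - Option I: $d_{\max}=\max\{d_\varepsilon,\ \|\hat g^0\|T^2/L_\varepsilon\}$;
   - Option II: $d_{\max}=\max\{1,\ d_\varepsilon,\ (\hat\ell^0-\ell_\varepsilon^\star)T^2/L_\varepsilon\}$.
3. For each $i\in[N]$, obtain $x^i$ from $n_i=\lfloor T/(4i(1+\log N))\rfloor$ iterations of UniXGrad with radius $D_i=2^id_\varepsilon$. Let $\hat\ell^i$ be the mean of $\lfloor T/(4N)\rfloor$ fresh value queries at $x^i$.

*Output:* the point $x^{\rm out}=x^i$ minimizing $\hat\ell^i$ over $0\le i\le N$.

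**Theorem 2.** *Let $\ell$ be convex and $(L_\nu,\nu)$-Hölder smooth, and let Assumptions 1 and 2 hold. Run Algorithm 2 either with Option I and $\nu=1$, or with Option II and $\ell_\varepsilon^\star\le\ell(x^\star)$. Put*
$$k=1+\left\lfloor\log_2\frac{\bar d_0}{d_\varepsilon}\right\rfloor,\qquad m=\frac{T}{k(1+\log\bar N)}.$$
*For every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$\operatorname{gap}(x^{\rm out})=O\!\left(\frac{\bar L_\nu\bar d_0^{1+\nu}+\gamma\bar d_0}{m^{(1+3\nu)/2}}+\Delta_{2\bar d_0}\bar d_0\sqrt{\frac{\log(1/\delta)}m}+\mathrm{Err}\right),$$
*where $\mathrm{Err}$ is either of the ensemble errors in Section 5.1.*

Here $k=O(\log_+(\bar d_0/d_\varepsilon))$, and $\log\bar N$ is a double logarithm. With $\gamma=0$, the two options therefore give the rates in Theorems 3 and 4 of Zhao et al. [2026]. The additional term $\sigma_\star\sqrt{\log(1/\delta)/T}$ in their Theorem 4, where $\sigma_\star$ bounds the value noise at $x^\star$, is not needed. The proofs for this section are in Appendix B.

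**Remark 3.** Zhao et al. [2026] use $\gamma=1$ and omit its contribution. Theorem 2 gives their rates for that choice whenever $\bar L_\nu\bar d_0^\nu\ge1$, but the contribution cannot be omitted in general.

To see this, take exact oracles for $\ell(x)=c(x-1)^2/2$, with $x^0=0$, $d_\varepsilon=1/2$, $L_\varepsilon=c$ and $\ell_\varepsilon^\star=0$. The grid does not depend on $c$. For $\gamma=1$ and fixed $T$, every candidate tends to $0$ as $c\to0$. Hence $\operatorname{gap}(x^{\rm out})/c\to1/2$, whereas the printed bound is $O(c/T^2)$ up to double logarithms. Starting from $\gamma=0$, as Rodomanov et al. [2024] do for their method, repairs the statements.

### 5.1 Ensemble Error

Let $\tau=\bar N\log(4\bar N/\delta)/T$. In general we take $\mathrm{Err}=\sigma_\ell\sqrt\tau$. If constants $V_0,V_1\ge0$ satisfy
$$\operatorname{Var}[\tilde\ell(x)]\le V_0+V_1\operatorname{gap}(x)\quad\text{for all }x,\tag{1}$$
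we may instead take $\mathrm{Err}=\sqrt{V_0\tau}+(\sigma_\ell+V_1)\tau$. Up to constants, these are the two forms of $\mathrm{Err}_N(T/N)$ in Zhao et al. [2026, Section 5.2].

**Lemma 2.** *Under Assumption 2, with probability at least $1-\delta$, all $0\le i\le N$ satisfy*
$$|\hat\ell^i-\ell(x^i)|\le\tfrac12\operatorname{gap}(x^i)+O(\mathrm{Err}).$$

### 5.2 Discussions of Our Results

**Borrowed Steps.** The one-step regret inequality in Appendix B.3 is the optimistic-gradient calculation of Rakhlin & Sridharan [2013] and Kavis et al. [2019]. The conversion to function values is due to Cutkosky [2019] and Kavis et al. [2019]. Treating Hölder smoothness as smoothness with an additive error goes back to Devolder et al. [2014] and Nesterov [2015], and inequality (6) is an elementary form of that idea. Lemma 2 absorbs the $V_1$ term in the same way as Lemma 1 of Zhao et al. [2026].

**Comparison with Earlier Universal Analyses.** Kavis et al. [2019] and Zhao et al. [2025, 2026] split the run at the time when the adaptive step size falls below a threshold. Rodomanov et al. [2024] prove bounds in expectation for a related method by comparing with a virtual step size and telescoping a clipped sequence.

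Our proof uses neither device. The positive regret terms grow linearly in $S_n$, while the negative terms contribute a multiple of $-S_n^3$. Their sum is thus bounded whatever the value of $S_n$. Ending a regret proof with a one-variable maximization is familiar from adaptive learning in games [e.g., Hsieh et al., 2021]. We are not aware of an earlier use of the cubic bound (7) for this purpose.

## 6. Conclusion

Working with observed scores reduces the non-convex guarantee of GRASP to one comparison and scalar probability estimates. The same approach, combined with a direct analysis of UniXGrad, proves both convex guarantees in slightly sharper form. It would be interesting to know whether the cubic bound also shortens the analysis of methods that adapt their radius during the run.

## A. Omitted Details for Section 4

*Proof of Theorem 1.* The quantities $N$ and $R$ are determined by the initial sample.

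**Scores control gradients.** Apply Lemma 4 to $x^0$ with failure probability $\delta/2$. Conditionally on the initial sample and the candidates, apply it to each other candidate with failure probability $\delta/(2KN)$. Every sample size is at least $T/(8K\bar N)$. So, with probability at least $1-\delta$,
$$\|\nabla\ell(x^j)\|\le\|\hat g^j\|+4\sqrt R\qquad(0\le j\le KN).$$
Since $(11+4)^2=225$, it remains to find a score at most $11\sqrt R$ with probability at least $1-2\delta$. Condition on the initial sample and set
$$\eta=\frac{\bar F_\ell\bar N}{2RT}\le\frac1{2\bar L_\ell}\le\eta_{\max}.$$

**Case of $\eta<2\eta_{\min}$.** Here $\eta<1/L'$, so
$$\|\hat g^0\|^2\le\frac{L'F_\varepsilon}{T}\le\frac{F_\varepsilon}{\eta T}\le2R.$$

**Case of $\eta\ge2\eta_{\min}$.** The index $i=\lfloor\log_2(\eta/\eta_{\min})\rfloor$ lies in $[N]$ and satisfies $\eta/2<\eta_i\le\eta$. Along this run, put
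$$v_t=\nabla\ell(x_t),\qquad X_t=-(1-L_\ell\eta_i)\langle v_t,g(x_t)-v_t\rangle.$$
Smoothness and $L_\ell\eta_i\le1/2$ give
$$\frac{\ell(x_{t+1})-\ell(x_t)}{\eta_i}\le-\langle v_t,g(x_t)\rangle+\frac{L_\ell\eta_i}2\|g(x_t)\|^2\le-\frac34\|v_t\|^2+X_t+\frac{L_\ell\eta_i\Delta_\ell^2}2.$$
The $X_t$ are martingale differences with $|X_t|\le\Delta_\ell\|v_t\|$. By Lemma 3 with $\lambda=1/(2\Delta_\ell^2)$, with probability at least $1-\delta$,
$$\sum_{t=1}^nX_t\le\frac14\sum_{t=1}^n\|v_t\|^2+2\Delta_\ell^2\log\frac1\delta.$$
(This is trivial if $\Delta_\ell=0$.) Summing the descent inequalities and using $n\ge T/(4N)$ yields
$$\frac1n\sum_{t=1}^n\|v_t\|^2\le\frac{2F_\ell}{\eta_in}+L_\ell\eta_i\Delta_\ell^2+\frac{4\Delta_\ell^2\log(1/\delta)}n\le32R+R+16R.\tag{2}$$

Now condition also on a trajectory satisfying (2). The $K$ scores drawn from it are independent. By unbiasedness, each has second moment at most
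$$\frac1n\sum_{t=1}^n\|v_t\|^2+\frac{\Delta_\ell^2}M\le49R+8R=57R.$$
By Markov's inequality, each exceeds $11\sqrt R$ with probability less than $1/2$. All $K$ do so with probability at most $2^{-K}\le\delta$, as required.

**Grid size.** Let $y=T\|\hat g^0\|/\sqrt{L_\varepsilon F_\varepsilon}$ and $\kappa=L'/L_\varepsilon=\max\{1,y^2/T\}$. Then
$$\frac{\eta_{\max}}{\eta_{\min}}=\max\left\{\kappa,\sqrt{\frac{\kappa y^2}{8\log(1/\delta)}}\right\}\le\max\{1,y^2\},$$
so $\bar N=O(\log_+y)$. ∎

## B. Omitted Details for Section 5

### B.1 Proof of Theorem 2

Let $s_i=\hat\ell^i-\ell(x^\star)$. On the event of Lemma 2,
$$\operatorname{gap}(x^{\rm out})\le2\min_is_i+O(\mathrm{Err}),\qquad s_i\le\tfrac32\operatorname{gap}(x^i)+O(\mathrm{Err}).$$
It therefore suffices to bound either the score $s_i$ or the gap of a single candidate. The choice of $k$ gives $\bar d_0<2^kd_\varepsilon\le2\bar d_0$.

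**Case of $k\le N$.** Run $k$ has radius in $[d_0,2\bar d_0]$ and length $n_k\ge\max\{1,m/8\}$. Apply Lemma 1 conditionally on the initial sample, with failure probability $\delta/2$. It gives the required bound on $\operatorname{gap}(x^k)$.

**Case of $k>N$.** Now $\bar d_0\ge2^{k-1}d_\varepsilon\ge d_{\max}$. Under Option I, convexity and Lemma 4 give
$$\operatorname{gap}(x^0)\le\bar d_0\|\nabla\ell(x^0)\|\le\frac{L_\varepsilon\bar d_0^2}{T^2}+\bar d_0\Delta(x^0)\sqrt{\frac{32\log(2/\delta)}T},$$
outside an event of unconditional probability at most $\delta/2$. Under Option II we have $\bar d_0\ge1$, so
$$s_0\le\hat\ell^0-\ell_\varepsilon^\star\le\frac{L_\varepsilon\bar d_0}{T^2}\le\frac{\bar L_\nu\bar d_0^{1+\nu}}{T^{(1+3\nu)/2}}.$$
Both bounds suffice because $m\le T$. The total failure probability is at most $\delta+\delta/2+\delta/2$. ∎

### B.2 Proof of Lemma 2

Apply Lemma 5 at $x^0$ with $u=\log(4/\delta)$. Apply it at every other candidate, conditionally on the past, with $u=\log(4N/\delta)$. All sample sizes are at least $T/(16\bar N)$. Hence, with probability at least $1-\delta$, every $i$ satisfies
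$$|\hat\ell^i-\ell(x^i)|\le\sqrt{32\tau\operatorname{Var}[\tilde\ell(x^i)\mid x^i]}+16\sigma_\ell\tau.$$
If $\tau\le1$, the right side is $O(\sigma_\ell\sqrt\tau)$. If $\tau>1$, the left side is at most $\sigma_\ell\le\sigma_\ell\sqrt\tau$. This proves the general form.

Under (1), the AM–GM inequality bounds the square root by $\sqrt{32V_0\tau}+\frac12\operatorname{gap}(x^i)+16V_1\tau$. This proves the second form. ∎

### B.3 Proof of Lemma 1

Let $\mathrm{Reg}=\sum_{t=1}^n\langle g_t,x_t-x^\star\rangle$ and $a_t=\|g_t-h_t\|$, so that $a_t^2=S_t^2-S_{t-1}^2$. The normalized distances
$$p_t=\frac{\|x_t-z_t\|}{2D},\qquad q_t=\frac{\|x_t-z_{t+1}\|}{2D},\qquad w_t=\frac{\|z_t-x^\star\|}{2D}$$
all lie in $[0,1]$.

**From regret to the gap.** We have $t(x_t-x^\star)=A_{t-1}(\bar x_t-\bar x_{t-1})+t(\bar x_t-x^\star)$. Convexity therefore gives
$$A_t\operatorname{gap}(\bar x_t)-A_{t-1}\operatorname{gap}(\bar x_{t-1})\le t\langle\nabla\ell(\bar x_t),x_t-x^\star\rangle.$$
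The points $x_t,\bar x_t$ are fixed before $g_t$ is drawn. Hence the terms $\langle t\nabla\ell(\bar x_t)-g_t,x_t-x^\star\rangle$ are martingale differences, bounded in absolute value by $2nD\Delta_D$. Summing and applying Lemma 3, we obtain with probability at least $1-\delta$
$$A_n\operatorname{gap}(\bar x_n)\le\mathrm{Reg}+2D\Delta_Dn^{3/2}\sqrt{2\log(1/\delta)}.\tag{3}$$
The remaining estimates hold almost surely.

**One step.** Suppose $y$ minimizes $\langle h,\cdot\rangle+\beta\|\cdot-z\|^2$ over $\mathcal X$, where $\beta\ge0$. First-order optimality gives, for all $v\in\mathcal X$,
$$\langle h,y-v\rangle\le\beta\big(\|v-z\|^2-\|v-y\|^2-\|y-z\|^2\big).\tag{4}$$
Apply (4), with $\beta=S_{t-1}/(4D)$, to the last two terms of
$$\langle g_t,x_t-x^\star\rangle=\langle g_t-h_t,x_t-z_{t+1}\rangle+\langle h_t,x_t-z_{t+1}\rangle+\langle g_t,z_{t+1}-x^\star\rangle.$$
The terms $\|z_{t+1}-z_t\|^2$ cancel, leaving
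$$\frac{\langle g_t,x_t-x^\star\rangle}D\le2a_tq_t+S_{t-1}\big(w_t^2-w_{t+1}^2-q_t^2-p_t^2\big).$$
Replacing $S_{t-1}$ by $S_t$ in the three negative terms costs at most $3(S_t-S_{t-1})$. Also,
$$2a_tq_t-S_tq_t^2\le a_t^2/S_t\le2(S_t-S_{t-1}),$$
where $0/0$ is read as $0$. The terms $S_{t-1}w_t^2-S_tw_{t+1}^2$ telescope to at most $\gamma$, and so
$$\frac{\mathrm{Reg}}D\le5S_n-4\gamma-\sum_{t=1}^nS_tp_t^2.\tag{5}$$

**Smoothness and noise together.** Since $\|\bar x_t-\tilde x_t\|\le4Dp_t/t$, we have
$$a_t\le L_\nu(4D)^\nu n^{1-\nu}p_t^\nu+2n\Delta_D.$$
The number $\rho_t=(p_t^2+1/n)^{1/2}$ satisfies $1\le\sqrt n\,\rho_t$ and $p_t^\nu\le\rho_t^\nu\le n^{(1-\nu)/2}\rho_t$. Therefore
$$a_t^2\le H^2\Big(p_t^2+\frac1n\Big),\qquad\text{where }H=\gamma+L_\nu(4D)^\nu n^{3(1-\nu)/2}+2\Delta_Dn^{3/2}.\tag{6}$$

**The cubic.** Observe that $S_ta_t^2=\int_{S_{t-1}}^{S_t}2S_ts\,ds\ge\frac23(S_t^3-S_{t-1}^3)$. By (6) and $S_t\le S_n$,
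$$\sum_{t=1}^nS_tp_t^2\ge\frac1{H^2}\sum_{t=1}^nS_ta_t^2-S_n\ge\frac{2(S_n^3-\gamma^3)}{3H^2}-S_n.\tag{7}$$
Substituting into (5) and using $\gamma\le H$ gives
$$\frac{\mathrm{Reg}}D\le\max_{s\ge0}\left(6s-\frac{2s^3}{3H^2}\right)=4\sqrt3\,H\le7H.$$
Insert this into (3) and divide by $A_n\ge n^2/2$. ∎

## C. Supporting Lemmas

**Lemma 3** (Hoeffding–Azuma). *Let $X_1,\dots,X_n$ be martingale differences for a filtration $(\mathcal F_t)$, with $|X_t|\le c_t$ and $c_t$ measurable with respect to $\mathcal F_{t-1}$. For each fixed $\lambda>0$, with probability at least $1-\delta$,*
$$\sum_tX_t\le\frac\lambda2\sum_tc_t^2+\frac{\log(1/\delta)}\lambda.$$
*If all $c_t$ equal a constant $c$, optimizing $\lambda$ gives the bound $c\sqrt{2n\log(1/\delta)}$.*

*Proof.* By convexity, $\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\le\cosh(\lambda c_t)\le e^{\lambda^2c_t^2/2}$. Hence $\exp(\lambda\sum_tX_t-\frac{\lambda^2}2\sum_tc_t^2)$ has mean at most one. Apply Markov's inequality. ∎

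**Lemma 4.** *Under Assumption 1, let $\hat g$ be the mean of $M$ queries at a fixed point $x$. With probability at least $1-\delta$,*
$$\|\nabla\ell(x)\|\le\|\hat g\|+\Delta(x)\sqrt{2\log(1/\delta)/M}.$$

*Proof.* Choose a unit vector $e$ with $\langle e,\nabla\ell(x)\rangle=\|\nabla\ell(x)\|$. Then $\|\nabla\ell(x)\|-\|\hat g\|\le\langle e,\nabla\ell(x)-\hat g\rangle$. The right side is a mean of $M$ independent centered scalars, each at most $\Delta(x)$ in absolute value. Apply Lemma 3. ∎

**Lemma 5** (Bernstein; see Boucheron et al. [2013, Theorem 2.10]). *Let $Y_1,\dots,Y_M$ be independent and centered, with $|Y_j|\le\sigma$ and $\operatorname{Var}Y_j\le V$. For every $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\frac1M\sum_{j=1}^MY_j\Big|\le\sqrt{\frac{2Vu}M}+\frac{\sigma u}M.$$
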